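# Delayed Synchronous SGD in One Convexity Step

Claude

*Autonomous unpublished manuscript*

## Abstract

Delayed Synchronous SGD (DS-SGD) hides network latency by averaging gradients $d$ iterations after they are computed. Its published convergence proof, like the local SGD proof on which it is modeled, estimates a linear and a quadratic term separately and then cancels a quantity that appears in both. We give a proof that **needs no such cancellation**. The change in the objective is controlled by one squared norm, and the vector inside that norm is a convex combination plus centered noise. The argument is self-contained, keeps the original assumptions, and covers every stepsize $\eta\le 1/L$. It gives the delay term $\eta^2d^2G^2L^2$ in place of $4\eta^2d^2G^2L^2$, and an example shows that this constant is optimal.

## 1. Introduction

Training on several machines is efficient only if they spend little time waiting for one another. Over long distances, a message can take as long as several gradient evaluations. *Distributed Training Across the World* (Anonymous, n.d.), which we call the source paper, introduced DS-SGD for this setting. A worker steps along its own gradient immediately and exchanges it for the global average $d$ iterations later. Theorem 3.1 of that paper shows that the delay adds at most $4\eta^2d^2G^2L^2$ to the usual non-convex SGD bound.

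However, the proof passes through several quantities that are absent from the result. These include the squared norm of the expected update, its inner product with the true gradient, and its bias.

Our goal is **a proof of the full theorem that estimates none of these quantities**. The contributions are as follows:

- We prove the theorem with a single convexity inequality that handles both the stepsize condition and the average over workers. The complete proof is in Appendix A.1.
- We obtain the delay constant $1$ instead of $4$, both for DS-SGD and for its periodic variant.
- We show that no smaller constant is valid for DS-SGD, for any delay $d\ge1$.

## 2. Background and Related Work

Non-convex analyses of SGD (Ghadimi & Lan, 2013) start from the quadratic upper bound for a smooth function. In the distributed case, one applies it to the average of the workers' parameters, following the perturbed iterate method (Mania et al., 2017; Stich, 2019). We keep this starting point. Let $a$ be the true gradient at the average, and let $m$ be the conditional mean of the update direction. The expected change in the objective is then at most

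$$-\eta\langle a,m\rangle+\frac{L\eta^2}{2}\|m\|^2+\text{noise}.$$

The difficulty is that $m\ne a$, because the workers evaluate their gradients at different points. Earlier work treats this as follows.

**Local SGD.** The source paper adapts Lemma 1 and Theorem 1 of Yu et al. (2019). A lemma bounds each worker's distance from the average, using Young's inequality and Cauchy–Schwarz. Polarization then rewrites $\langle a,m\rangle$, the stepsize condition removes the two resulting multiples of $\|m\|^2$, and Jensen's inequality bounds $\|m-a\|^2$. Stich (2019, Lemma 3.3) bounds the distance more economically, by averaging over workers and comparing with a common earlier point. Our estimate (4) uses his idea.

**Biased SGD.** Ajalloeian & Stich (2020, Lemma 2) give a short descent lemma in terms of the bias $m-a$. Combining its argument with Jensen's inequality and Stich's distance estimate is the shortest route to the theorem that we can assemble from earlier work. That route also gives the constant $1$. It still computes the linear and quadratic terms separately, eliminates $\|m\|^2$, and then bounds the bias.

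**General frameworks and overlap methods.** Elastic consistency (Nadiradze et al., 2020) covers many kinds of stale parameters, with smaller stepsizes and larger constants. Zhu et al. (2021) study delayed averaging in federated learning. Recent analyses of overlapped communication allow decentralized networks (Zhou & Pu, 2026) and sparse messages (Maziane et al., 2026). Their bounds concern different algorithms and impose further stepsize restrictions.

Can the linear term, the quadratic term and the bias be treated in one step? We show that they can, by writing the quadratic upper bound as a square and leaving it unexpanded.

## 3. Methodology

We first fix the setting of the source paper. There are $J$ workers, and the objective on a Euclidean space is

$$f(w)=\frac1J\sum_{j=1}^J f_j(w),\qquad f_j(w)=\mathbb E_{\zeta_j}[F_j(w;\zeta_j)].$$

At iteration $n$, worker $j$ holds $w_{n,j}$ and computes $g_{n,j}=\nabla F_j(w_{n,j};\zeta_{n,j})$. As in the original analysis, samples are independent across workers and iterations, and $\mathbb E_{\zeta_j}\nabla F_j(w;\zeta_j)=\nabla f_j(w)$. A bar denotes the average over workers, as in $\overline w_n$ and $\overline g_n$.

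All workers start from the same point $w_0$. With an integer delay $d\ge0$, DS-SGD performs

$$w_{n+1,j}=w_{n,j}-\eta\,\big(g_{n,j}-g_{n-d,j}+\overline g_{n-d}\big).\tag{1}$$

We set $g_{i,j}=0$ for $i<0$, so (1) also describes the first $d$ iterations, which are plain local steps.

The idea of the proof is easiest to see with exact gradients. Put $\theta=L\eta$. Smoothness guarantees descent whenever $\nabla f(\overline w_n)-\theta\overline g_n$ is shorter than $\nabla f(\overline w_n)$. The former vector is a weighted average. It puts weight $1-\theta$ on $\nabla f(\overline w_n)$ and weight $\theta/J$ on each of the small vectors $\nabla f_j(\overline w_n)-\nabla f_j(w_{n,j})$. The condition $\eta\le1/L$ says exactly that these weights are nonnegative.

### 3.1. Theoretical Analysis

We use the two standing assumptions of the source paper.

**Assumption 1** ($L$-smoothness). *There is $L>0$ such that every $f_j$ is differentiable and*

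$$\|\nabla f_j(x)-\nabla f_j(y)\|\le L\|x-y\|\quad\text{for all }x,y.$$

**Assumption 2** (Bounded gradients and variances). *For all $w$ and $j$,*

$$\mathbb E_{\zeta_j}\|\nabla F_j(w;\zeta_j)\|^2\le G^2,\qquad \mathbb E_{\zeta_j}\|\nabla F_j(w;\zeta_j)-\nabla f_j(w)\|^2\le\sigma^2.$$

Under these assumptions the iterates are square integrable and $|f|$ grows at most quadratically, so all expectations below are finite. Also, $\nabla f$ is $L$-Lipschitz. Integrating it along a segment gives the textbook bound (Nesterov, 2004, Lemma 1.2.3), which we write with the square completed:

$$f(x+s)-f(x)\le\langle\nabla f(x),s\rangle+\frac L2\|s\|^2=\frac{\|\nabla f(x)+Ls\|^2-\|\nabla f(x)\|^2}{2L}.\tag{2}$$

**Theorem 3.1.** *Under Assumptions 1 and 2, for every $0<\eta\le1/L$ and $N\ge1$, DS-SGD satisfies*

$$\frac1N\sum_{n=0}^{N-1}\mathbb E\|\nabla f(\overline w_n)\|^2\le\frac{2}{\eta N}\,\mathbb E[f(w_0)-f(\overline w_N)]+\eta^2d^2G^2L^2+\frac LJ\eta\sigma^2.$$

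**Corollary 3.1.1.** *If also $f(w_0)-\inf f\le\Delta$ and $N\ge J$, the stepsize $\eta=\frac{\sqrt J}{L\sqrt N}$ gives*

$$\frac1N\sum_{n=0}^{N-1}\mathbb E\|\nabla f(\overline w_n)\|^2\le\frac{2L\Delta+\sigma^2}{\sqrt{JN}}+\frac{Jd^2G^2}{N}.$$

The theorem is proved in Appendix A.1, and the corollary follows by substitution. The source paper's Theorem 3.1 is the same inequality with the middle term multiplied by $4$, so it follows at once. (Its first term is printed with $\overline w_n$, where its telescoping sum gives $\overline w_N$.)

*Table 1. Steps used by three proofs of the theorem.*

| | Source paper, after Yu et al. | Biased SGD with Stich's estimate | This paper |
|---|---|---|---|
| Young's inequality for each worker | yes | no | no |
| Linear and quadratic terms computed separately | yes | yes | no |
| Separate inequality to eliminate the norm of $m$ | yes | yes | no |
| Intermediate bound on the bias $m-a$ | yes | yes | no |
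| Delay constant | 4 | 1 | 1 |

**Comparison with earlier proofs.** Completing the square in (2) takes the place of polarization and leaves one squared norm to estimate. One use of convexity then does the work of both the stepsize inequality and Jensen's inequality for the bias. This is the simplification we claim over the middle column of Table 1. The averaged iterate, the variance bound $\sigma^2/J$ and the distance estimate are standard.

**Comparison with synchronous SGD.** For $d=0$, the theorem is the classical mini-batch SGD bound, which any proof must therefore contain. In our argument, a positive delay only turns $J$ zero vectors in the convex combination into small vectors.

**Comparison with moving averages.** Splitting a vector into a convex combination and centered noise is familiar from the analysis of moving-average estimators (e.g., Ghadimi et al., 2020). There it controls a tracking error. We apply it to the square in (2).

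### 3.2. DS-SGD with periodic synchronization

The source paper also considers communicating once every $p\ge1$ iterations. The update is

$$w_{n+1,j}=w_{n,j}-\eta g_{n,j}-\eta\,\mathbf 1[n\equiv d \ (\mathrm{mod}\ p)]\sum_{i=n-d-p+1}^{n-d}(\overline g_i-g_{i,j}).$$

**Theorem 3.2.** *For this update, Theorem 3.1 holds with $d$ replaced by $d+p-1$.*

This improves the factor $4(d+p)^2$ in Theorem A.3 of the source paper to $(d+p-1)^2$. The proof is in Appendix A.2.

## 4. Worst-Case Example

The short argument loses nothing in the delay constant. Two workers that pull in opposite directions can stop moving while their average is still not stationary. Opposing workers are a standard device in lower bounds for federated averaging (Karimireddy et al., 2020). Here we arrange them to match the constant.

**Proposition 4.1.** *Let $d\ge1$ and $c<1$. There is a one-dimensional problem with two workers, exact gradients and bounded $f$ that satisfies the hypotheses of Theorem 3.1 and has the following property. For all $n\ge d$, $\overline w_n=\overline w_d$ and*

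$$|f'(\overline w_n)|^2>c\,\eta^2d^2G^2L^2.$$

In this example $\sigma$ can be taken arbitrarily small, and the first term of Theorem 3.1 vanishes as $N\to\infty$. Hence the coefficient $1$ of the delay term cannot be replaced by $c$. Appendix A.3 gives the construction.

## 5. Conclusion

We proved the convergence theorem for DS-SGD by reading one vector as a convex combination plus noise. The proof uses the original assumptions and stepsize range, extends to periodic synchronization, and gives the optimal constant in the delay term of DS-SGD.

## References

Ajalloeian, A. and Stich, S. U. On the convergence of SGD with biased gradients. *arXiv:2008.00051*, 2020.

Anonymous. Distributed training across the world. Manuscript submitted to the *International Conference on Machine Learning (ICML)*, n.d.

Ghadimi, S. and Lan, G. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*, 23(4):2341–2368, 2013.

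Ghadimi, S., Ruszczyński, A., and Wang, M. A single timescale stochastic approximation method for nested stochastic optimization. *SIAM Journal on Optimization*, 30(1):960–979, 2020.

Karimireddy, S. P., Kale, S., Mohri, M., Reddi, S. J., Stich, S. U., and Suresh, A. T. SCAFFOLD: Stochastic controlled averaging for federated learning. In *International Conference on Machine Learning (ICML)*, 2020.

Mania, H., Pan, X., Papailiopoulos, D., Recht, B., Ramchandran, K., and Jordan, M. I. Perturbed iterate analysis for asynchronous stochastic optimization. *SIAM Journal on Optimization*, 27(4):2202–2229, 2017.

Maziane, Y., Mahran, A., Maranjyan, A., and Richtárik, P. LOSCAR-SGD: Local SGD with communication-computation overlap and delay-corrected sparse model averaging. *arXiv:2605.20866*, 2026.

Nadiradze, G., Markov, I., Chatterjee, B., Kungurtsev, V., and Alistarh, D. Elastic consistency: A general consistency model for distributed stochastic gradient descent. *arXiv:2001.05918*, 2020.

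Nesterov, Y. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

Stich, S. U. Local SGD converges fast and communicates little. In *International Conference on Learning Representations (ICLR)*, 2019.

Yu, H., Yang, S., and Zhu, S. Parallel restarted SGD with faster convergence and less communication: Demystifying why model averaging works for deep learning. In *AAAI Conference on Artificial Intelligence*, 2019.

Zhou, Y. and Pu, S. Accelerating decentralized optimization via overlapping local steps. *arXiv:2601.01493*, 2026.

Zhu, L., Lin, H., Lu, Y., Lin, Y., and Han, S. Delayed gradient averaging: Tolerate the communication latency in federated learning. In *Advances in Neural Information Processing Systems (NeurIPS)*, 2021.

## A. Supplementary material

### A.1. Proof of Theorem 3.1

Fix $n$. Averaging (1) over the workers, and summing (1) over the first $n$ iterations, give respectively

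$$\overline w_{n+1}=\overline w_n-\eta\overline g_n,\qquad w_{n,j}=z_n-\eta\sum_{i=n-d}^{n-1}g_{i,j},\tag{3}$$

where $z_n=w_0-\eta\sum_{i<n-d}\overline g_i$ does not depend on $j$. The mean of $J$ points minimizes the sum of squared distances to them. By the triangle inequality in $L^2$, a sum of $d$ stochastic gradients has root mean square at most $dG$. Hence

$$\frac1J\sum_j\mathbb E\|w_{n,j}-\overline w_n\|^2\le\frac1J\sum_j\mathbb E\|w_{n,j}-z_n\|^2\le\eta^2d^2G^2.\tag{4}$$

Let $\theta=L\eta\in(0,1]$, $a=\nabla f(\overline w_n)$ and $\xi_j=g_{n,j}-\nabla f_j(w_{n,j})$. Then

$$a-\theta\overline g_n=\underbrace{(1-\theta)\,a+\frac\theta J\sum_j\big(\nabla f_j(\overline w_n)-\nabla f_j(w_{n,j})\big)}_{\text{convex combination of }J+1\text{ vectors}}-\frac\theta J\sum_j\xi_j .$$

Given the samples drawn before iteration $n$, the convex combination is fixed, while the $\xi_j$ are independent with mean zero and second moment at most $\sigma^2$. The last sum therefore adds at most $\theta^2\sigma^2/J$ to the mean square. Apply in turn (2) with $s=-\eta\overline g_n$, the convexity of $\|\cdot\|^2$, and Assumption 1 with (4):

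$$\begin{aligned}
2L\,\mathbb E[f(\overline w_{n+1})-f(\overline w_n)]
&\le\mathbb E\|a-\theta\overline g_n\|^2-\mathbb E\|a\|^2\\
&\le-\theta\,\mathbb E\|a\|^2+\frac\theta J\sum_j\mathbb E\|\nabla f_j(\overline w_n)-\nabla f_j(w_{n,j})\|^2+\frac{\theta^2\sigma^2}{J}\\
&\le\theta\Big(-\mathbb E\|\nabla f(\overline w_n)\|^2+\eta^2d^2G^2L^2+\frac LJ\eta\sigma^2\Big).
\end{aligned}$$

Divide by $\theta=L\eta$ and average over $n=0,\dots,N-1$. The left side telescopes, and the theorem follows. $\square$

### A.2. Proof of Theorem 3.2

The corrections average to zero over the workers, so the first identity in (3) still holds. For $i\ge0$, the gradient $g_{i,j}$ is exchanged for $\overline g_i$ exactly once, at iteration $d+p\lceil i/p\rceil\le i+d+p-1$. Thus $w_{n,j}$ is a point independent of $j$, minus $\eta$ times a sum of at most $d+p-1$ local gradients. This gives (4) with $d+p-1$ in place of $d$. The rest of Appendix A.1 is unchanged. $\square$

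### A.3. Proof of Proposition 4.1

Label the workers $+$ and $-$, and take $w_0=0$, $\eta=1$ and $0<\varepsilon\le1/(d+1)$. For $n\ge0$, define

$$m_n=\varepsilon\max(d-n,0),\qquad x_n^\pm=\pm\min(n,d)-\sum_{i=0}^{n-1}m_i .$$

These points satisfy

$$x_d^-<\dots<x_0^-=0=x_0^+<\dots<x_d^+,$$

and consecutive distinct points are at least $1-\varepsilon d$ apart. Let $\varphi$ interpolate the values $\varphi(x_n^\pm)=m_n$ linearly and vanish outside $[x_d^-,x_d^+]$. Choose $f_\pm$ with $f_\pm'=\varphi\mp1$. Then $f'=\varphi$, so $f$ is bounded. The hypotheses of Theorem 3.1 hold with

$$L=\frac{\varepsilon}{1-\varepsilon d}\le1,\qquad G=1+\varepsilon d.$$

We claim that $w_{n,\pm}=x_n^\pm$ for all $n$. This is true for $n=0$. If it holds up to $n$, then $g_{i,\pm}=m_i\mp1$ and $\overline g_i=m_i$ for $0\le i\le n$. By (1), the next increment is $\pm1-m_n$ when $n<d$, and $0$ when $n\ge d$. In both cases it equals $x_{n+1}^\pm-x_n^\pm$, which proves the claim.

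For $n\ge d$ we therefore have $\overline w_n=-\varepsilon d(d+1)/2$. Since $\varphi(0)=\varepsilon d$ and $\varphi$ is $L$-Lipschitz,

$$\frac{f'(\overline w_n)}{\eta dGL}\ge\frac{1-\varepsilon d}{1+\varepsilon d}\Big(1-\frac{L(d+1)}{2}\Big).$$

The right side tends to $1$ as $\varepsilon\to0$, so a sufficiently small $\varepsilon$ proves the proposition. $\square$

### A.4. The role of Assumption 1

The source paper's theorem statement repeats only the smoothness of $f$, while its proof uses the standing assumption that every $f_j$ is $L$-smooth. That assumption cannot be dropped.

Take $J=2$, $d=\eta=1$, $w_0=0$ and exact gradients, with $f_1'(x)=2\cos(\pi x/2)$ and $f_2'=2-f_1'$. Then $G=4$ is valid, and $f'\equiv1$ is $L$-Lipschitz for every $L>0$. The first step leads to $(w_{1,1},w_{1,2})=(-2,0)$. Hence $\overline g_0=1$, $\overline g_1=-1$ and $\overline w_2=w_0$. For $N=2$ and $\sigma\to0$, the bound with constant $4$ would read $1\le64L^2$, which fails for $L<1/8$.
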